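\documentclass{article}
\usepackage{amssymb,amsmath}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\xr}{\tilde{X}^r}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\thm}[1]{\vskip 0.1 true in \noindent {\bf Theorem #1}:}
\newcommand{\prf}{\vskip 0.1 true in \noindent {\bf Proof}: }
\newcommand{\done}{\hfill $\Box$ \vskip 0.1 true in}

\begin{document}

\title{A Short Proof of the de Bruijn Identity \\ on Unimodular Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chirikjian's de Bruijn identity expresses the entropy rate of a well-behaved density diffusing on a
unimodular Lie group in terms of its Fisher information matrix. Here the identity is proved by testing the
chain rule against the shifts of one bump function and integrating over the shifts. No surface terms,
cutoff sequences or heat-kernel bounds arise. The group may be noncompact, the constant drift is arbitrary, and
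the diffusion matrix may be singular. The proof uses three assumptions, all implicit in the original argument:
the density solves the diffusion equation classically, its entropy is finite, and the entropy can be
differentiated under the integral sign. A separate argument, which uses H\"ormander's regularity theorem,
shows that the identity remains true without the third assumption.
\end{abstract}

\section{Introduction}

The identity of de Bruijn has been a working tool of information theory since Stam published it in 1959
\cite{stam}. It says that heat flow on Euclidean space raises entropy at a rate equal to half the Fisher
information. Fifty years later Chirikjian \cite{chir09} carried a number of such results over to unimodular
Lie groups, a class that includes the rotation and rigid-body motion groups. That paper has fifteen theorems
and does not label any one of them as the main theorem. The result taken as such here is its Theorem 5.1,
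which is the first named in its abstract and has a section to itself. If $f_{D,{\bf h},t}$ is the
fundamental solution of a diffusion with diffusion matrix $D$ and constant drift ${\bf h}$, and $\alpha$ is a
``well-behaved'' probability density function (pdf), then
\begin{equation}
\frac{d}{dt} S(\alpha * f_{D,{\bf h},t}) = \half \tr\left[D F^r(\alpha * f_{D,{\bf h},t})\right],
\label{main}
\end{equation}
where $S$ is entropy and $F^r$ is the right Fisher information matrix.

The derivation in \cite{chir09} (see also \cite{chir21}) differentiates the entropy of the density $\rho$
under the integral, discards the integrals of the derivatives of $\rho$, and integrates by parts against $\log \rho$ over the
whole group. As a formal calculation this is brief. However, on a noncompact group $\log\rho$ is unbounded,
and the convergence of the separate integrals and the vanishing of the surface terms are asserted rather than proved.

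In Euclidean space these points have received careful attention. Barron \cite{barron} treated densities of finite
variance. The moment assumption was removed by Gavalakis and Kontoyiannis \cite{gk} on the line, and by
El Fartass, Gavalakis and Kontoyiannis \cite{egk} in $\IR^n$. The proof in \cite{egk} is the closest to the
present one. It first justifies differentiation under the integral, following the Gaussian estimates of \cite{gk}.
It then multiplies the chain rule for $\rho\log\rho - \rho$ by cutoff functions $\chi_R$ with
$\|\Delta\chi_R\|_\infty = O(R^{-2})$, and passes to the limit in each of three terms.
A different short argument, due to Rioul \cite{rioul}, expands the mutual information for a perturbation
$X+\sqrt{t}Z$, and so relies on a scaling that a general group does not have. For the sub-Laplacian on Carnot groups, Ambrosio and
Stefani \cite{as} justify the entropy calculations by means of heat-kernel estimates.

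In contrast, the proof given here never examines the density near infinity. The
integral of a function over the group is the integral of its local averages, and each local average involves
only a compactly supported test function. One exchange of the order of integration therefore replaces both the
global integrations by parts of \cite{chir09} and the cutoff limit of \cite{egk}, and the drift needs no
separate treatment.

The ingredients themselves are old. The chain rule used below is the diffusion
property of Bakry and \'Emery \cite{be}. Integrating a local balance over all shifts is the idea behind the
mass-transport principle \cite{blps}, and Theorem 3.1 is elementary enough that it may well be folklore.
The contribution is the proof of (\ref{main}) that results from combining them.

Section \ref{review} fixes notation and spells out the meaning of ``well-behaved.''
Section \ref{proofsec} contains the entire proof of Chirikjian's theorem, and depends on nothing after it.
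Section \ref{weaker} goes further, and shows that (\ref{main}) holds for every $\alpha$ that yields a classical solution with finite entropy.
Section \ref{stamsec} explains why the other natural candidate for a main theorem, the Fisher information
inequality in Theorem 4.4 of \cite{chir09}, cannot be proved as stated.

\section{A Brief Review of Diffusions on Unimodular Lie Groups} \label{review}

\subsection{Integration and Differentiation}

Let $G$ be an $n$-dimensional unimodular Lie group with product $\circ$. Its Haar measure satisfies
\begin{equation}
\int_G f(g\circ k)\, dg = \int_G f(k \circ g)\, dg = \int_G f(g)\, dg \qquad \mbox{for all } k \in G.
\label{inv}
\end{equation}
A basis $\{X_i\}$ of the Lie algebra defines the derivatives
$$ \xr_i f(g) = \left.\frac{d}{ds} f(g\circ\exp(sX_i))\right|_{s=0}, $$
which commute with left shifts. Given a symmetric positive semidefinite matrix $D$ and a vector ${\bf h}\in\IR^n$, put
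$$ L = \half\sum_{i,j} D_{ij}\xr_i\xr_j - \sum_i h_i \xr_i
\qquad {\rm and} \qquad
L^* = \half\sum_{i,j} D_{ij}\xr_i\xr_j + \sum_i h_i \xr_i . $$

A {\it bump function} is a smooth nonnegative function with compact support. Differentiating (\ref{inv}) shows
that $\int_G \xr_i f\, dg = 0$ when $f$ is $C^1$ with compact support. Hence, by the product rule,
for any $C^2$ function $v$ and bump function $\phi$,
\begin{equation}
\int_G (Lv)\,\phi\, dg = \int_G v\, L^*\phi\, dg \qquad {\rm and} \qquad \int_G L^*\phi\, dg = 0 .
\label{adj}
\end{equation}

\subsection{Entropy, Fisher Information, and Well-Behaved Densities}

Write $f_t = f_{D,{\bf h},t}$ for the fundamental solution of $\partial_t f = Lf$, started from the Dirac delta at the
identity. These are probability measures with $f_s * f_t = f_{s+t}$, and they need not have densities when $D$
is singular. For a pdf $\alpha$, the diffused pdf is
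$$ \rho_t(g) = \rho(t,g) = (\alpha * f_t)(g) = \int_G \alpha(g\circ k^{-1})\, f_t(dk). $$
With $\eta(x) = -x\log x$ and $\eta(0)=0$, its entropy and Fisher information matrix are
$$ S(\rho_t) = \int_G \eta(\rho_t)\, dg \qquad {\rm and} \qquad
F^r_{ij}(\rho_t) = \int_G \frac{(\xr_i\rho_t)(\xr_j\rho_t)}{\rho_t}\, dg . $$
Thus the right side of (\ref{main}) is
\begin{equation}
J(t) = \int_G \frac{\Gamma(\rho_t)}{\rho_t}\, dg \qquad {\rm where} \qquad
\Gamma(\rho) = \half\sum_{i,j} D_{ij}(\xr_i\rho)(\xr_j\rho) \geq 0 .
\label{Jdef}
\end{equation}
Formula (\ref{Jdef}) also gives it a meaning when $D$ is singular and some entries of $F^r$ diverge.
A zero of $\rho$ is a minimum, so all first derivatives of $\rho$ vanish there. At such points
$\Gamma(\rho)/\rho$ and $\eta'(\rho)\,\partial_t\rho$ are taken to be zero.

The term ``well-behaved'' is not defined in \cite{chir09}. The following three properties are already in use in
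that proof by the time the entropy has been differentiated:
\begin{itemize}
\item[(W1)] $\rho$ is a classical solution. That is, $\rho$, $\partial_t\rho$, $\xr_i\rho$ and $\xr_i\xr_j\rho$
are continuous on $(0,\infty)\times G$, and $\partial_t\rho = L\rho$.
\item[(W2)] The entropy is finite. That is, $\eta(\rho_t)$ is integrable for each $t>0$.
\item[(W3)] For each $t>0$, the function $\eta'(\rho_t)\,\partial_t\rho_t$ is integrable and its integral is
$\frac{d}{dt}S(\rho_t)$.
\end{itemize}
Nothing else is assumed below. In particular, $\rho$ may have zeros, and no decay or integrability is required of
$\xr_i\rho$ or $\xr_i\xr_j\rho$.

\section{Proving the de Bruijn Identity by Averaging over Shifts} \label{proofsec}

\subsection{A Local Balance Implies a Global One}

\thm{3.1} Let $a$ and $w$ be integrable functions on $G$, and let $b\geq 0$ be measurable. If
\begin{equation}
\int_G a\,\phi\, dk = \int_G w\, L^*\phi\, dk + \int_G b\,\phi\, dk
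\label{local}
\end{equation}
for every bump function $\phi$, then $\int_G a\, dg = \int_G b\, dg$.

\prf Fix one bump function $\phi$ with integral $1$. Applying (\ref{local}) to its shift $\phi(g^{-1}\circ k)$
and changing variables gives
$$ \int_G a(g\circ k)\phi(k)\, dk = \int_G w(g\circ k)(L^*\phi)(k)\, dk + \int_G b(g\circ k)\phi(k)\, dk . $$
Integrate over $g$ and exchange the order of integration. This is allowed because the first two double integrals converge
absolutely and the third has a nonnegative integrand. By (\ref{inv}),
$$ \int_G a\, dg = \left(\int_G w\, dg\right)\left(\int_G L^*\phi\, dk\right) + \int_G b\, dg, $$
and the middle term is zero by (\ref{adj}). \done

\subsection{Fisher Information is the Source of Entropy}

\thm{3.2} (Theorem 5.1 of \cite{chir09}.) Let $G$ be a unimodular Lie group, $D$ symmetric positive semidefinite,
and ${\bf h}$ constant. If $\rho_t = \alpha * f_{D,{\bf h},t}$ satisfies (W1)--(W3), then (\ref{main}) holds for every $t>0$.

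\prf Suppose first that $\rho>0$. The chain rule gives
$L\eta(\rho) = \eta'(\rho)L\rho + \eta''(\rho)\Gamma(\rho)$. Since $L\rho = \partial_t\rho$ and $\eta''(x) = -1/x$,
\begin{equation}
\eta'(\rho)\,\partial_t\rho = L\eta(\rho) + \frac{\Gamma(\rho)}{\rho}.
\label{chain}
\end{equation}
By (\ref{adj}), this implies (\ref{local}) with $a = \eta'(\rho_t)\,\partial_t\rho_t$, $w = \eta(\rho_t)$ and
$b = \Gamma(\rho_t)/\rho_t$. The conclusion of Theorem 3.1 is then exactly (\ref{main}).

If $\rho$ has zeros, apply (\ref{chain}) to the positive solution $\rho+\epsilon$, where $0<\epsilon\leq 1$:
\begin{equation}
\int_G \partial_t[\eta(\rho+\epsilon)]\,\phi\, dk = \int_G \eta(\rho+\epsilon)\, L^*\phi\, dk
+ \int_G \frac{\Gamma(\rho)}{\rho+\epsilon}\,\phi\, dk .
\label{eps}
\end{equation}
As $\epsilon\downarrow 0$, the first integrand is dominated by $(|a| + |\eta'(\rho+1)\partial_t\rho|)\phi$ because $\eta'$ is
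monotone. The second converges uniformly on the support of $\phi$, and the third increases. The limit is
(\ref{local}) with the same $a$, $w$ and $b$. \done

This completes the proof of Chirikjian's theorem. Note that the finiteness of $\tr[DF^r(\rho_t)]$ is part of
the conclusion.

\section{Finite Entropy Suffices for Classical Solutions} \label{weaker}

This section removes (W3). The averaging argument gives the time-integrated identity without it, after which it
only remains to check that $J(t)$ is continuous.

\subsection{The Integrated Identity}

\thm{4.1} If (W1) and (W2) hold, then for $0<t_1<t_2$,
\begin{equation}
S(\rho_{t_2}) - S(\rho_{t_1}) = \int_{t_1}^{t_2} J(t)\, dt .
\label{integrated}
\end{equation}

\prf Integrate (\ref{eps}) over $[t_1,t_2]$ and let $\epsilon\downarrow 0$, using uniform convergence on compact sets in the
first two terms and monotone convergence in the third. The result is (\ref{local}) with
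$$ a = \eta(\rho_{t_2}) - \eta(\rho_{t_1}), \qquad w = \int_{t_1}^{t_2}\eta(\rho_t)\, dt, \qquad
b = \int_{t_1}^{t_2}\frac{\Gamma(\rho_t)}{\rho_t}\, dt . $$
Theorem 3.1 gives (\ref{integrated}) provided that $w$ is integrable.

To see that it is, write $\eta = p-q$ with $p(x) = x\log(1+1/x)$ and $q(x) = x\log(1+x)$. Both are nonnegative,
$p$ is concave, and $q$ is convex. Since $\min\{p(x),q(x)\}\leq x\log 2$, (W2) makes $p(\rho_t)$ and $q(\rho_t)$ integrable.
For $s<t$, the density $\rho_t = \rho_s * f_{t-s}$ is an average of right shifts of $\rho_s$. Jensen's inequality and
(\ref{inv}) then show that $\int_G p(\rho_t)\,dg$ is nondecreasing in $t$ and $\int_G q(\rho_t)\,dg$ is nonincreasing. Therefore
$$ \int_G |w|\, dg \leq (t_2-t_1)\left(\int_G p(\rho_{t_2})\, dg + \int_G q(\rho_{t_1})\, dg\right) < \infty . $$
\done

\subsection{Fisher Information is Continuous in Time}

One outside result is used here, namely H\"ormander's theorem \cite[Theorem 1.1]{hormander}. If smooth real vector fields
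$Y_0,...,Y_n$ and their iterated brackets span the tangent space at every point of a manifold $\Omega$, then
every distributional solution of
\begin{equation}
Y_0 u = \half\sum_{i=1}^n Y_i^2 u
\label{horm}
\end{equation}
on $\Omega$ is smooth. The proof also uses a form of Glaeser's inequality for nonnegative functions \cite{glaeser}, which is derived below.
Shifting a local estimate around a Lie group is a familiar device; see \cite[Section 7.5]{by} for a recent use.

\thm{4.2} If (W1) holds, then $J(t)$ is finite and continuous for $t>0$.

\prf Factor $D = \sigma\sigma^T$, and put $Y_0 = \partial_t + \sum_l h_l\xr_l$ and $Y_i = \sum_l \sigma_{li}\xr_l$ for $1 \leq i \leq n$.
Regard these as elements of the Lie algebra of the group $\IR\times G$, whose points are written $z=(t,g)$.
Then $\rho$ solves (\ref{horm}), and the integrand of $J$ is $b = \sum_{i=1}^n (Y_i\rho)^2/(2\rho)$.

Let $\rho(z)>0$, $\lambda>0$ and $i \geq 1$. Since $\rho(z\circ\exp(sY_i))\geq 0$ at $s=\pm\lambda\sqrt{\rho(z)}$, Taylor's formula gives
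\begin{equation}
\frac{|Y_i\rho(z)|}{\sqrt{\rho(z)}} \leq \frac{1}{\lambda} + \frac{\lambda}{2}
\max_{|s|\leq\lambda\sqrt{\rho(z)}} \left|(Y_i^2\rho)(z\circ\exp(sY_i))\right| .
\label{glaeser}
\end{equation}
This will be used to show that $b$ is continuous, and then that it has an integrable majorant.

Continuity is clear where $\rho>0$. At a zero $z_0$ of $\rho$ we have $Y_0\rho=0$ and $Y_i^2\rho\geq 0$, so (\ref{horm}) forces
$Y_i^2\rho(z_0)=0$ for each $i \geq 1$. As $z\to z_0$ the right side of (\ref{glaeser}) therefore tends to $1/\lambda$. Since
$\lambda$ is arbitrary, $b(z)\to 0 = b(z_0)$.

For the majorant, fix $t_0>0$. Let $K$ be the connected Lie subgroup of $\IR\times G$ whose Lie algebra is generated by
$Y_0,...,Y_n$, with its own manifold structure and a Haar measure $d\kappa$. H\"ormander's condition holds on $K$ by construction.
Choose a relatively compact open neighborhood $\Omega$ of the identity in $K$ on which the time coordinate exceeds $-t_0/2$.
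Choose $\delta>0$ so that $\Omega$ contains the compact set
$$ Q = \{\exp(\tau Y_0)\circ\exp(sY_i) \,:\, |\tau|\leq\delta,\ |s|\leq\delta,\ 1\leq i\leq n\}. $$
The integrable distributional solutions of (\ref{horm}) form a closed subspace of $L^1(\Omega)$, and all of them are smooth.
By the closed graph theorem, the inclusion of this subspace in $C^\infty(\Omega)$ is continuous. Hence there is a constant $C$
such that every such solution satisfies
$$ |u| \leq C\|u\|_{L^1(\Omega)} \qquad {\rm and} \qquad |Y_i^2u| \leq C\|u\|_{L^1(\Omega)} \qquad \mbox{on } Q. $$

Because the $Y_i$ commute with left shifts, $u_g(\kappa) = \rho((t_0,g)\circ\kappa)$ is such a solution for each $g\in G$.
Put $M(g) = C\|u_g\|_{L^1(\Omega)}$. For each fixed $\kappa \in \Omega$ the function $g\mapsto u_g(\kappa)$ is a shifted pdf, so
$\int_G M\, dg = C\,{\rm Vol}(\Omega)<\infty$.

Now let $z = (t_0,g)\circ\exp(\tau Y_0)$ with $|\tau|\leq\delta$.
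If $\rho(z)>0$, take $\lambda = \delta/\sqrt{M(g)}$ in (\ref{glaeser}). Then $\lambda\sqrt{\rho(z)}\leq\delta$, and so
$$ b(z) \leq \frac{n}{2}\left(\frac{1}{\delta}+\frac{\delta}{2}\right)^2 M(g). $$
This also holds when $\rho(z)=0$. Finally, $\exp(\tau Y_0)$ has time coordinate $\tau$, so (\ref{inv}) gives
$$ J(t_0+\tau) = \int_G b\big((t_0,g)\circ\exp(\tau Y_0)\big)\, dg . $$
By dominated convergence this is finite and continuous at $\tau=0$. \done

\thm{4.3} Let $G$, $D$ and ${\bf h}$ be as in Theorem 3.2. If (W1) and (W2) hold, then $S(\rho_t)$ is continuously
differentiable for $t>0$, and (\ref{main}) holds for every $t>0$.

\prf The integrand in (\ref{integrated}) is continuous by Theorem 4.2, so the fundamental theorem of calculus applies. \done

When $D$ is positive definite, H\"ormander's condition holds on all of $(0,\infty)\times G$. The distributional solution
$\alpha * f_t$ is then smooth for every pdf $\alpha$, so (W1) is automatic. The only remaining hypothesis is (W2), without
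which the left side of (\ref{main}) has no meaning.

\section{The Fisher Information Inequality for Commuting PDFs} \label{stamsec}

Theorem 4.4 in the 2009 arXiv version of \cite{chir09} compares $1/\tr[F^r(\rho_1*\rho_2)P]$ with
$1/\tr[F^r(\rho_1)P] + 1/\tr[F^r(\rho_2)P]$, for pdfs that commute under convolution and any symmetric positive definite $P$.
For $\rho_1=\rho_2=f$, the printed statement reads
\begin{equation}
\tr[F^r(f*f)P] \geq \half\,\tr[F^r(f)P].
\label{printed}
\end{equation}
This fails on the circle with measure $d\theta/2\pi$. For $f = 1+\cos\theta$ one has $F^r(f)=1$, whereas
$f*f = 1+\half\cos\theta$ has Fisher information at most $1/4$.

The opposite inequality, which is the direction found by Stam \cite{stam}, was presumably intended. It fails on $SE(2)$.
Write each motion as $r(\theta)\circ\tau(\xi)$, where $r(\theta)$ is a rotation and $\tau(\xi)$ is translation by $\xi\in\IR^2$.
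Then $dg = d\theta\, d\xi$, and $\xr_i = \partial/\partial\xi_i$ for $i=1,2$. Let $f$ make $\theta$ uniform and $\xi$ an independent
centered Gaussian with covariance ${\rm diag}(1,\half)$. Then $F^r(f)$ is finite and $F^r_{11}(f)=1$.

The product of two
independent samples $(\theta,\xi)$ and $(\theta',\xi')$ has first translational coordinate
$\xi_1\cos\theta' + \xi_2\sin\theta' + \xi_1'$, whose variance is $\half+\frac{1}{4}+1=\frac{7}{4}$.
The density $f*f$ is a Gaussian mixture in $\xi$, and the Cauchy--Schwarz inequality gives
$$ 1 = \left(\int_G \xi_1\,\frac{\partial (f*f)}{\partial\xi_1}\, dg\right)^2 \leq \frac{7}{4}\, F^r_{11}(f*f). $$
For $P = {\rm diag}(1,\epsilon,\epsilon)$ the left side of (\ref{printed}) is therefore at least $4/7$, while the right side tends to
$1/2$ as $\epsilon\to 0$. Thus commutation alone gives neither direction for general $P$.

\section{Conclusions}

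The de Bruijn identity on a unimodular Lie group was derived from the chain rule and one exchange of integrals,
under assumptions that the original derivation already makes. Invariance of the Haar measure does the work that
is usually assigned to decay at infinity. With the help of local regularity theory, the identity was also shown to hold at
every positive time whenever the diffused density is a classical solution with finite entropy, for any constant drift and any positive semidefinite
diffusion matrix.

\end{document}
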